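# Best-Case Generalization Bounds for Pairwise Learning with φ-Mixing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu *et al.* [2025] bound the generalization error of pairwise learning in terms of a fractal dimension and the sum $\Psi$ of the φ-mixing coefficients. Their lower bound turns negative once $\Psi$ exceeds a multiple of the square root of the dimension. We determine, up to absolute constants and a factor $(\log\log 16\Psi)^{1/(2D)}$, how large a lower bound on the expected error can be if it holds for all such samples. We consider bounded losses and sample-independent hypothesis sets whose covering numbers, in the pseudo-metric of Liu *et al.*, grow with exponent $D\ge2$ on every sample. For $n$ at least a fixed power of $D\Psi$, the answer is
$$\sqrt{\frac{D+\log\Psi}{n}}\;\Psi^{-1/(2D)}.$$
Every such problem admits an exponentially φ-mixing process that attains this rate. Conversely, for each $D$ and $\Psi$ there is one problem on which no stationary process with mixing sum at most $\Psi$ beats it by more than the stated factors. On that problem, dependence improves the order $\sqrt{D/n}$ only when $\Psi$ is at least exponential in $D$.

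## 1 Introduction

In pairwise learning, which includes ranking and metric learning, the loss is evaluated on two observations at a time. Fractal dimensions entered generalization theory for pointwise losses and independent data [Şimşekli *et al.*, 2021; Dupuis *et al.*, 2023]. Liu *et al.* [2025] carried this analysis over to pairwise losses and φ-mixing data. For a loss in $[0,1]$ and a fixed confidence level, their upper bound has order $\Psi\sqrt{M\log(n)/n}$. Their lower bound has the form
$$c\,\delta\sqrt{\frac{\underline M\log(1/\delta)}{n\log n}}-\frac{C\Psi}{\sqrt n},\tag{1}$$
where $M$ and $\underline M$ are Minkowski dimensions and $\delta$ lies below an unspecified threshold.

Lower bounds for dependent data usually select one unfavourable process. In contrast, (1) is stated for *every* exponentially φ-mixing process. However, it says nothing once $\Psi$ exceeds a multiple of $\sqrt{\underline M}$. To see how far it can be improved, one must find out how much dependence can *reduce* the generalization error. Under a covering condition with exponent $D\ge2$ (Assumptions 1 and 2), we show that the answer is governed by
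$$r_n(D,\Psi)=\sqrt{\frac{D+\log\Psi}{n}}\;\Psi^{-1/(2D)}.\tag{2}$$

We make three contributions.

- *A lower bound against all processes.* For every real $D\ge2$ and $\Psi\ge1$ we construct one problem that is hard for all stationary processes with mixing sum at most $\Psi$. For $n\ge(D\Psi)^{C}$, each has expected error at least $c\,r_n(D,\Psi)(\log\log16\Psi)^{-1/(2D)}$. Nothing is subtracted, and no factor $\log n$ is lost.
- *A nearly matching construction.* Every problem satisfying the assumptions admits an exponentially φ-mixing process with mixing sum at most $\Psi$ and expected error $\mathcal O(r_n(D,\Psi)+D\Psi/n)$. So the exponent $-1/(2D)$ cannot be improved.
- *Standard models.* The same exponent is exact for a half-space loss on the cube. For rank-one metric learning on a sphere in $\mathbb R^p$, the best rate in $n$ drops from $n^{-1/2}$ to $\mathcal O(1/n)$ when $\Psi$ reaches order $p$.

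## 2 Related Work

Table 1 compares the closest lower bounds.

| Ref. | Processes covered | Problems covered | Effect of dependence |
|---|---|---|---|
| Dupuis *et al.* [2023] | i.i.d. | Pointwise | None |
| Duchi *et al.* [2012] | A hard family | A hard family | Factor $\sqrt{\text{mixing time}}$ |
| Liu *et al.* [2025] | All exponentially φ-mixing | Pairwise | Subtracts $C\Psi/\sqrt n$ |
| This paper | All with mixing sum $\le\Psi$ | One for each $(D,\Psi)$ | Factor $\Psi^{-1/(2D)}$ up to logarithms, sharp exponent |

Table 1: Lower bounds and their quantifiers.

### 2.1 Lower Bounds in Learning Theory

**Fractal Dimension.** The bound (1) descends from the Sudakov-type estimate of Dupuis *et al.* [2023], who note that their right-hand side may be negative. Both arguments use a Gaussian process built from the observed losses. We apply Sudakov's inequality to the long-run covariance, which must be controlled for all processes at once.

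**Unfavourable Dependence.** Duchi *et al.* [2012], Bresler *et al.* [2020] and Young [2026] construct dependent samples that carry less information than independent ones. These results do not limit how good other processes with the same mixing rate can be.

### 2.2 Samples That Outperform Independent Ones

**Discrepancy.** For set systems with shatter exponent $D$, the best $n$-point sets have error $\mathcal O(n^{-1/2-1/(2D)})$ [Matoušek, 1995]. This is sharp for half-spaces [Alexander, 1990]. No mixing constraint is imposed there, and our exponent of $\Psi$ is the counterpart of this classical exponent. Dick *et al.* [2016] study the discrepancy of Markov chains with deterministic driving sequences.

**Randomized Halving.** Repeated halving is a standard tool of discrepancy theory [Matoušek, 1999]. Subgaussian versions appear in Dwivedi and Mackey [2024] and Bansal and Jiang [2025]. Our construction adapts this method, using the Gram–Schmidt walk [Bansal *et al.*, 2018] and the augmented vectors of Harshaw *et al.* [2024]. The main new argument of this paper is the lower bound.

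## 3 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1 Pairwise Learning in φ-Mixing Process

A *problem* $(\mathcal W,\ell,P)$ consists of a hypothesis set, a measurable loss, and a law $P$ on a standard Borel space $\mathcal Z$. For a sample $\mathbf Z=(z_1,\dots,z_n)$, put
$$R_n(w)=\frac1{n(n-1)}\sum_{i\ne j}\ell(w,z_i,z_j),\qquad R(w)=\iint\ell(w,z,z')\,dP(z)\,dP(z').$$
The one-sided and two-sided generalization errors are
$$\mathcal G_n=\sup_{w\in\mathcal W}\big(R(w)-R_n(w)\big),\qquad \hat{\mathcal G}_n=\sup_{w\in\mathcal W}|R(w)-R_n(w)|.$$

**Definition 1.** *For a strictly stationary process $(z_t)_{t\in\mathbb Z}$ with $\mathcal F_t=\sigma(z_s:s\le t)$, let*
$$\varphi(k)=\sup\big\{|\mathbb P(F\mid F')-\mathbb P(F)|:\ F\in\sigma(z_s:s\ge k),\ F'\in\mathcal F_0,\ \mathbb P(F')>0\big\}.$$
*Its mixing sum is $1+2\sum_{k\ge1}\varphi(k)$. The set $\mathcal M(P,\Psi)$ consists of all such processes with marginal $P$ and mixing sum at most $\Psi$.*

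Almost surely, the conditional law of $(z_s)_{s\ge k}$ given $\mathcal F_0$ is within total variation distance $\varphi(k)$ of its unconditional law.

We write $[z]$ for the unit mass at $z$, $\nu(f)$ for $\int f\,d\nu$, and $\|\nu\|_1$ for the total mass of $|\nu|$. We also put $S_n=\sum_{t=1}^n([z_t]-P)$.

### 3.2 Minkowski Dimension

**Definition 2.** *[Liu et al., 2025] With $k=\lfloor n/2\rfloor$ and $\pi$ ranging over permutations of $\{1,\dots,n\}$, let*
$$d_{\mathbf Z}(w,w')=\max_\pi\frac1k\sum_{i=1}^k\big|\ell(w,z_{\pi(i)},z_{\pi(k+i)})-\ell(w',z_{\pi(i)},z_{\pi(k+i)})\big|.$$
*The covering number $\mathcal N(\mathcal W,d_{\mathbf Z},\delta)$ is the least number of $\delta$-balls that cover $\mathcal W$. The upper Minkowski dimension is $\limsup_{\delta\to0}\log\mathcal N(\mathcal W,d_{\mathbf Z},\delta)/\log(1/\delta)$.*

Here we normalize $d_{\mathbf Z}$ as an average over the $k$ pairs.

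## 4 Main Results

We work under two assumptions.

**Assumption 1.** *The loss takes values in $[0,1]$. The set $\mathcal W$ does not depend on the sample, and every $\ell(w,\cdot,\cdot)$ is a pointwise limit of losses from a fixed countable subset of $\mathcal W$.*

An upper bound for $\mathcal W$ applies to every trajectory that stays in $\mathcal W$. A lower bound applies to a trajectory that visits all of $\mathcal W$, such as exhaustive search over a finite set.

**Assumption 2.** *There are real numbers $D\ge2$ and $A\ge1$ such that $\mathcal N(\mathcal W,d_{\mathbf Z},\delta)\le(A/\delta)^D$ for every finite sample $\mathbf Z$ of size at least two and every $\delta\in(0,1]$.*

This is a finite-scale form of the condition that the dimension is at most $D$. A finite-scale form is needed because every finite set has Minkowski dimension zero.

### 4.1 Upper Bound of Generalization Error

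Our processes are assembled from independent blocks of random length.

**Lemma 1.** *Let $b\ge1$ be an integer. Cut $\mathbb Z$ into intervals by a stationary renewal process with lengths uniform on $\{b,\dots,3b-1\}$. Fill the intervals independently with random tuples whose law depends only on the length. The resulting process is stationary and exponentially φ-mixing, with mixing sum at most $40b$.*

**Theorem 1.** *Under Assumptions 1 and 2, for every $\Psi\ge1$ there is an exponentially φ-mixing process in $\mathcal M(P,\Psi)$ such that, for all $n\ge2$,*
$$E\hat{\mathcal G}_n\le C\sqrt A\;r_n(D,\Psi)+\frac{CD\Psi\log(2A)}n .$$

The proofs are in *Technical appendices A.1* and *A.2*.

**Remark 1.** *The process is built from $P$ and $\ell$. Its role is to cap every lower bound that sees the dependence only through $\Psi$.*

### 4.2 Lower Bound of Generalization Error

We start from the martingale decomposition of Gordin [1969], written for measures.

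**Lemma 2.** *For every process in $\mathcal M(P,\Psi)$ there are random signed measures $\Delta_b$, $b\ge0$, of total mass zero, with*
$$\|\Delta_b-S_b\|_1\le2\Psi\quad\text{almost surely}.\tag{3}$$
*For bounded $f$, the sequence $\Delta_b(f)$ is a martingale started at zero, with stationary increments bounded by $2\Psi\|f\|_\infty$. In particular,*
$$E\,\Delta_b(f)^2=b\,\sigma^2(f),\qquad\text{where }\sigma^2(f):=E\,\Delta_1(f)^2.\tag{4}$$

Thus the long-run variance $\sigma^2$ can be computed from any block length $b$. When $b\gg\Psi$, the correction in (3) is too small to erase the $b$ observed points.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every real $D\ge2$ and $\Psi\ge1$ there is a problem, with $\mathcal W$ and $\mathcal Z$ finite, that satisfies Assumptions 1 and 2 with $A=1000$ and for which*
$$E\mathcal G_n\ge\frac{c\;r_n(D,\Psi)}{(\log\log16\Psi)^{1/(2D)}}$$
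*for every process in $\mathcal M(P,\Psi)$ and every $n\ge(D\Psi)^C$.*

The proof is in *Technical appendix A.3*. The last term of Theorem 1 is $\mathcal O(r_n)$ for $A=1000$ and $n\ge D\Psi^3$, so the two theorems combine as follows.

**Corollary 1.** *Let $D\ge2$, $\Psi\ge1$ and $n\ge(D\Psi)^C$. With the supremum taken over problems satisfying Assumptions 1 and 2 with $A=1000$,*
$$\frac{c\;r_n(D,\Psi)}{(\log\log16\Psi)^{1/(2D)}}\le\sup_{(\mathcal W,\ell,P)}\ \inf_{\mathcal M(P,\Psi)}E\hat{\mathcal G}_n\le C\,r_n(D,\Psi).$$
*The same holds for $\mathcal G_n$, and also when the infimum is restricted to exponentially φ-mixing processes.*

**Remark 2.** *The two sides agree up to absolute constants whenever $16\Psi\le\exp\exp\exp D$. For $\Psi\le e^D$ both have order $\sqrt{D/n}$. By comparison, (1) is positive only for $\Psi=\mathcal O(\sqrt{\underline M})$.*

**Remark 3.** *Up to constants, (2) is the Sudakov quantity $\sqrt{\delta\log\mathcal N(\delta)/n}$ for $\mathcal N(\delta)=(1000/\delta)^D$, taken at the scale where $\delta^{-D}=\Psi$. Dependence can cancel the fluctuations at all coarser scales. So $\Psi$ should be compared with the covering number itself, and not with its logarithm.*

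## 5 Examples

The problem of Theorem 2 has an additive loss and varies with $\Psi$. Here we treat three fixed, non-additive losses. The proofs are in *Technical appendix A.4*.

### 5.1 Half-Spaces and Metric Learning

**Proposition 1.** *Let $D\ge2$ be an integer and let $P$ be uniform on $[0,1]^D$. For closed half-spaces $w$, let $\ell(w,x,x')=\mathbf 1\{x\in w,\ x'\in w\}$. Assumptions 1 and 2 hold with $A$ depending only on $D$. For every $\Psi\ge1$ and every process in $\mathcal M(P,\Psi)$,*
$$\liminf_{n\to\infty}\sqrt n\,E\hat{\mathcal G}_n\ge c_D\,\Psi^{-1/(2D)},\qquad c_D>0.$$

**Proposition 2.** *Let $P$ be a law on $\{x\in\mathbb R^p:\|x\|_2^2=p\}$ with mean zero and identity covariance. Let $\ell(w,x,x')=\frac12\langle w,x-x'\rangle^2$ for $\|w\|_2\le1$, without rescaling to $[0,1]$.*

1. *If $\Psi\le p/40$, every process in $\mathcal M(P,\Psi)$ has $\liminf_n\sqrt n\,E\hat{\mathcal G}_n\ge c\sqrt p$.*
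2. *If $P$ is uniform and $\Psi\ge40p$, some exponentially φ-mixing process in $\mathcal M(P,\Psi)$ has $E\hat{\mathcal G}_n\le8p/(n-1)$ for all $n\ge2$.*

### 5.2 Ranking

The last example shows why Theorem 2 must choose its problem. Large dimension and bounded $\Psi$ do not by themselves force an error of order $n^{-1/2}$.

**Proposition 3.** *Let $z=(x,y)$ be uniform on $\{1,\dots,p\}\times\{-1,0,1\}$. For $w\in[-1,1]^p$, let $\ell(w,z,z')=\frac12-\frac18(y-y')(w_x-w_{x'})$. The Minkowski dimension under $d_{\mathbf Z}$ is $p-1$ once all $3p$ values have been observed. Yet some exponentially φ-mixing process in $\mathcal M(P,40)$ has $\hat{\mathcal G}_n\le1/(n-1)$ almost surely for all $n\ge2$.*

This does not contradict (1), which is negative for small $\delta$.

## 6 Conclusions

For fixed hypothesis sets with covering exponent $D\ge2$ and large $n$, the best lower bound valid for all φ-mixing samples depends on the mixing sum through $\Psi^{-1/(2D)}$, up to logarithms. Our bounds leave a gap of $(\log\log16\Psi)^{1/(2D)}$, and we do not know which side is tight. They concern expected errors, and we claim no lower bound for the trajectory of a particular optimizer such as stochastic gradient descent.

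## Technical Appendix

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Stationarity holds by construction. Let $u_t$ be the probability that an interval starts at $t$, given that one starts at $0$, and set $u_t=0$ for $t<0$. For $t\ge1$,
$$u_t=\frac1{2b}\sum_{s=t-3b+1}^{t-b}u_s .$$
This gives $u_t\ge1/(2b)$ on $[b,3b)$, then $u_t\ge1/(4b)$ on $[3b,4b)$. By induction, $u_t\ge1/(4b)$ for all $t\ge b$.

Let $\rho_t$ be the distance from $t$ to the first start at or after $t$. This is a Markov chain. From any state, it moves in $4b$ steps to each of $0,\dots,b-1$ with probability at least $1/(4b)$. Its $4b$-step kernel therefore contracts total variation by the factor $3/4$.

Condition on the positions, lengths and contents of all intervals that start at times $\le0$. These determine $\mathcal F_0$ and $\rho_1$. For $k\ge3b$, the variables $(z_s)_{s\ge k}$ lie in intervals starting at times $\ge k-3b+1$. They are therefore generated from $\rho_{k-3b+1}$ and fresh randomness. Hence
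$$\varphi(k)\le(3/4)^{\lfloor(k-3b)/(4b)\rfloor}\quad(k\ge3b),\qquad \sum_{k\ge1}\varphi(k)\le19b.\qquad\blacksquare$$

*Proof of Lemma 2.* Let $\nu_t=\sum_{k\ge1}\big(\mathbb P(z_{t+k}\in\cdot\mid\mathcal F_t)-P\big)$, so that $\|\nu_t\|_1\le\Psi-1$. Put $\Delta_b=S_b+\nu_b-\nu_0$. The increments $[z_t]-P+\nu_t-\nu_{t-1}$ are stationary and have norm at most $2\Psi$. By the tower property they have conditional mean zero given $\mathcal F_{t-1}$. Their orthogonality gives (4). ∎

### A.2 Proof of Theorem 1

We may take $\mathcal W$ countable. Nets are chosen greedily along an enumeration, so all constructions are measurable. Let $\bar\ell_w$ be the symmetrization of $\ell(w,\cdot,\cdot)$, and let $f_w(z)=\int\bar\ell_w(z,z')\,dP(z')$.

**Lemma A.1.** *Let $Q$ be a probability measure on $\mathcal Z^2$ and $0<\epsilon\le2$. Any family of losses with pairwise $L^1(Q)$-distances above $\epsilon$ has at most $(2A/\epsilon)^D$ members. The same holds for the functions $f_w$ and any probability measure on $\mathcal Z$.*

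*Proof.* Fix a finite such family. Draw $k$ independent pairs from $Q$ and list their $2k$ coordinates as a sample $\mathbf Z$. The drawn pairing is one of those in Definition 2. By the law of large numbers, all $d_{\mathbf Z}$-distances in the family exceed $\epsilon$ for large $k$. Now apply Assumption 2 with $\delta=\epsilon/2$. For the functions $f_w$ and a law $Q'$ on $\mathcal Z$, take $Q=\frac12(Q'\otimes P+P\otimes Q')$. ∎

Call $X$ *$v$-subgaussian* if $Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all real $\lambda$. The quantity $\sqrt v$ obeys the triangle inequality, and $v$ adds over independent summands.

We use Theorem 1.3 of Bansal *et al.* [2018]: for vectors $v_i$ of Euclidean norm at most one, the Gram–Schmidt walk produces random signs $\varepsilon_i$ such that $\langle y,\sum_i\varepsilon_iv_i\rangle$ is $40\|y\|_2^2$-subgaussian for every $y$.

**Lemma A.2.** *Given $z_1,\dots,z_{2k}$, let $u_w=(f_w(z_{2i-1})-f_w(z_{2i}))_{i\le k}$. There is a random $\varepsilon\in\{\pm1\}^k$ such that $\langle\varepsilon,x\rangle$ is $80\|x\|_2^2$-subgaussian for every $x$, and $\langle\varepsilon,u_w\rangle$ is $CAk^{1-1/D}$-subgaussian for every $w$.*

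*Proof.* Let $J$ be the largest $j\ge1$ with $(4A2^j)^D\le k$, or $J=0$ if there is none. Then $2^{-J}\le8Ak^{-1/D}$. For $1\le j\le J$, Lemma A.1 gives a $2^{-j}$-net of $\{u_w\}$ in the norm $\|\cdot\|_1/k$, of size at most $(4A2^j)^D\le k4^{-(J-j)}$. Take $\{0\}$ as the net of level $0$.

Subtract from each point of level $j$ a nearest point of level $j-1$, and call the set of these differences $\mathcal L_j$. Every $u\in\mathcal L_j$ has $\|u\|_2^2\le k2^{2-j}$. Every $u_w$ is a sum of one element from each $\mathcal L_j$ and a remainder of squared norm at most $k2^{1-J}$.

Put $t_j=28k2^{-J}2^{-(J-j)/2}$. Then
$$\frac1k\sum_{i\le k}\sum_{j\le J}\sum_{u\in\mathcal L_j}\frac{u(i)^2}{t_j}\le\frac17\sum_{j\le J}2^{-(J-j)/2}<\frac12 .$$
So there is a set $I$ of at least $k/2$ indices on which the vectors
$$v_i=2^{-1/2}\Big(e_i,\ \big(u(i)/\sqrt{t_j}\big)_{j\le J,\,u\in\mathcal L_j}\Big)$$
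have norm at most one. Run the walk on these vectors. Then $\sum_{i\in I}\varepsilon_ix_i$ is $80\sum_{i\in I}x_i^2$-subgaussian, and $\sum_{i\in I}\varepsilon_iu(i)$ is $80t_j$-subgaussian for $u\in\mathcal L_j$. By the triangle inequality, $\sum_{i\in I}\varepsilon_iu_w(i)$ is $Ck2^{-J}$-subgaussian, and $k2^{-J}\le8Ak^{1-1/D}$.

Repeat independently on the remaining indices. Their number at least halves each time, and $\sum_{s\ge0}(k2^{-s})^{1-1/D}\le Ck^{1-1/D}$. ∎

**The process.** Suppose $\Psi\ge40$. Let $b=\lfloor\Psi/40\rfloor$ and $d=\lceil\log_2b\rceil$. To make a block of length $l$, draw $2^dl$ independent points from $P$ and halve the list $d$ times. Each halving keeps $z_{2i-1}$ or $z_{2i}$ according to the sign $\varepsilon_i$ of Lemma A.2. Finally, permute the $l$ survivors uniformly.

The signs are centred, so halving preserves the expected empirical measure. Each entry of a block therefore has law $P$. Lemma 1 now gives an exponentially φ-mixing process in $\mathcal M(P,\Psi)$.

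If $\Psi<40$, use the i.i.d. process, viewed as blocks of length one with $b=1$ and $d=0$. In both cases $\Psi/80\le b\le\Psi$.

**The error.** Let $\chi_w(z,z')=\bar\ell_w(z,z')-f_w(z)-f_w(z')+R(w)$. Hoeffding's decomposition reads
$$R_n(w)-R(w)=\frac2nS_n(f_w)+\frac1{n(n-1)}\sum_{i\ne j}\chi_w(z_i,z_j).$$
Condition on the block boundaries. Discard the at most two incomplete blocks, and discard from the second sum all pairs within one block. This changes the expression by at most $Cb/n$. Index the complete blocks by $a$. Their lengths satisfy $b\le l_a<3b$ and $\sum_a l_a\le n$.

*The linear term.* What remains of $S_n(f_w)$ telescopes as $\sum_{s=0}^dX_s(w)$. Here $X_d(w)$ is $2^{-d}$ times the sum of $f_w-R(w)$ over all initial points. For $s<d$,
$$X_s(w)=2^{-s-1}\sum_a\langle\varepsilon^{a,s},u_w^{a,s}\rangle$$
comes from the halvings that leave $2^sl_a$ points.

Fix $s<d$ and condition on the points entering these halvings. Let $Q$ be their empirical measure. By Lemma A.2:

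- $X_s(w)$ is $C2^{-s}n\rho^2$-subgaussian, where $\rho^2=Ab^{-1/D}$;
- $X_s(w)-X_s(w')$ is $C2^{-s}n\,Q|f_w-f_{w'}|$-subgaussian.

Dudley's inequality and Lemma A.1 give
$$E\sup_w|X_s(w)|\le C\sqrt{2^{-s}n}\int_0^\rho\sqrt{D\log(2eA/\epsilon^2)}\,d\epsilon\le C\rho\sqrt{2^{-s}n(D+\log b)} .$$
For the independent initial points, symmetrization and Dudley's inequality give $E\sup_w|X_d(w)|\le C\sqrt{nAD/b}$. Summing over $s$ and dividing by $n$ yields $C\sqrt A\,r_n(D,\Psi)$.

*The quadratic term.* We use chaining for a Rademacher chaos, as in Nolan and Pollard [1987]. Let $\Gamma_w(a,a')$ be the sum of $\chi_w(z,z')$ over $z$ in block $a$ and $z'$ in block $a'$. For $a\ne a'$, it has mean zero given either block.

For a uniformly random set $I$ of blocks, $\sum_{a\ne a'}\Gamma_w=4E_I\sum_{a\in I,a'\notin I}\Gamma_w$. Symmetrizing on each side with independent signs $\xi_a$ gives
$$E\sup_w\Big|\sum_{a\ne a'}\Gamma_w(a,a')\Big|\le16\max_IE\sup_w\Big|\sum_{a\in I,\,a'\notin I}\xi_a\xi_{a'}\Gamma_w(a,a')\Big| .$$
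Let $P_n$ be the empirical measure of the sample and $Q=\frac14(P_n+P)^{\otimes2}$. Since $|\Gamma_w|\le18b^2$,
$$\sum_{a,a'}\Gamma_w^2\le Cb^2n^2,\qquad\sum_{a,a'}(\Gamma_w-\Gamma_{w'})^2\le Cb^2n^2\,Q|\ell(w,\cdot,\cdot)-\ell(w',\cdot,\cdot)| .$$
By Bonami's inequality, the $\psi_1$-norm of a second-order chaos is at most $C$ times the Euclidean norm of its coefficients. Chaining in that norm [van der Vaart and Wellner, 1996, Theorem 2.2.4] bounds the expected supremum by
$$Cbn\int_0^1D\log(2eA/\epsilon^2)\,d\epsilon\le CbnD\log(2A).$$
Dividing by $n(n-1)$ completes the proof. ∎

### A.3 Proof of Theorem 2

Fix $c_0=10^{-7}$, $c_1=c_0/74$ and $\kappa=60/(c_0c_1)$. Let $b_0$ be a sufficiently large absolute constant, and set
$$b=\lceil b_0^D\Psi\rceil,\quad L=\log b,\quad m=4\lceil\kappa b\log L\rceil,\quad K=b\lceil L^3\rceil,\quad q=m^{-1/D}.$$
Because $b_0$ is large and $D\ge2$,
$$b\le m\le b^{4/3},\quad K\le m^2,\quad b^{-2/3}\le q\le\tfrac12,\quad mq\ge\sqrt m,\quad 2\Psi+b^2/K\le b/4.\tag{5}$$

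Let $\mathcal Z=\{1,\dots,K\}$ with the uniform law $P$, and let $\mathcal W=\{1,\dots,m\}$. Draw an $m\times K$ matrix with independent entries, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. Call its rows $h_w$, and define
$$\ell(w,z,z')=\tfrac12-\tfrac14\big(h_w(z)+h_w(z')\big),\qquad\text{so that}\qquad\mathcal G_n=\frac1{2n}\max_wS_n(h_w).\tag{6}$$

We first bound the covering numbers. Sparse random set systems are a known source of non-integer growth exponents [Bukh and Goaoc, 2019].

**Lemma A.3.** *With probability at least $3/4$, Assumption 2 holds with $A=1000$.*

*Proof.* For an integer $t\ge3$, let $j=\lceil D+1/\log t\rceil$, so that $3\le j\le2D$. Call a row *crowded* on $T\subset\mathcal Z$ if it has at least $j$ nonzero entries in $T$. Put $N_t=e^3(et)^D$. We claim that, with probability at least $3/4$, for all $t\ge3$ and all $|T|\le tj$, at most $N_t$ rows are crowded on $T$.

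If $etq>1$, this is automatic because $m<(et)^D$. Otherwise, the number of rows crowded on a fixed $T$ is binomial, with mean
$$\mu\le m\binom{tj}{j}q^j\le m(etq)^j\le e^2(et)^Dq^{1/\log t}.$$
Since $N_t\ge20D^2t\log t$, this number exceeds $N_t$ with probability at most
$$(e\mu/N_t)^{N_t}\le m^{-N_t/(D\log t)}\le m^{-20Dt}.$$
There are at most $K^{tj}\le m^{4Dt}$ nonempty sets $T$. A union bound over $T$ and $t$ proves the claim.

Now take any law $Q$ on $\mathcal Z$ and any $\epsilon\in(0,1]$. Let $t=\lceil32/\epsilon\rceil$, $\eta=\epsilon/(8j)$ and $T_0=\{z:Q(z)\ge\eta\}$. Note that $|T_0|\le1/\eta\le tj/4$. Call a row *exceptional* if it is crowded on $T_0$ or if $\sum_{z\notin T_0}Q(z)|h_w(z)|>\epsilon$.

Form a random set $T\supset T_0$ by including each $z$ independently with probability $\min(1,Q(z)/\eta)$. Markov's inequality gives $\mathbb P(|T|>tj)\le1/4$. Each exceptional row is crowded on $T$ with probability at least $3/4$. This is clear for a row crowded on $T_0$. For the other kind, the number of nonzero entries in $T$ is a sum of independent Bernoulli variables with mean above $8j$, and Chebyshev's inequality applies. By the claim, there are therefore at most $2N_t$ exceptional rows.

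The other rows have at most
$$\sum_{i<j}\binom{|T_0|}i2^i\le(et)^{j-1}\le e^2(et)^D$$
distinct restrictions to $T_0$. Two of them with the same restriction are within $2\epsilon$ in $L^1(Q)$. So the rows have a $2\epsilon$-cover of size at most $48(90/\epsilon)^D\le(630/\epsilon)^D$.

Finally, $d_{\mathbf Z}(w,w')\le\frac34Q|h_w-h_{w'}|$ when $Q$ is the empirical measure of $\mathbf Z$. Take $\epsilon=2\delta/3$. ∎

The next lemma is the central step. It shows that no admissible process can make many rows close in long-run variance.

**Lemma A.4.** *With probability at least $3/4$, the matrix has the following property. For every process in $\mathcal M(P,\Psi)$ there are $m/2$ rows such that $\sigma^2(h_w-h_{w'})>c_1q$ for any two of them.*

*Proof.* A *matching* is a list of $m/4$ disjoint ordered pairs of row indices. There are at most $m^{m/2}\le e^{mL}$ matchings. Each defines an $(m/4)\times K$ matrix $B$ whose rows are the differences $h_w-h_{w'}$. For a fixed matching, the entries of $B$ are independent symmetric integers, each nonzero with probability at least $q$.

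Except with probability $Ke^{-mq/3}\le1/8$, every column of the original matrix has at most $2mq$ nonzero entries. On that event,
$$\|Be_z\|_2^2\le4mq\quad\text{for every matching and every }z.\tag{7}$$

For $1\le i\le b$, define
$$\theta_i=\min(1,iq),\qquad\lambda_i=\tfrac1{16}\sqrt{b/i}\;\theta_i^{-3/4},\qquad\gamma_i=c_1\theta_i^{-3/2}.$$
By (5) we have $q^{-3/4}\le\sqrt b$, and hence $\theta_i^{-3/4}\le\sqrt{b/i}$. It follows that
$$\gamma_i\le\frac{\lambda_i}2,\qquad\sum_{i\le b}\lambda_i\le\frac{\sqrt b}{16}\sum_{i\le b}\big(i^{-1/2}+q^{-3/4}i^{-5/4}\big)\le\frac{7b}{16}<\frac b2.\tag{8}$$

*Step 1: one vector.* Fix a matching, a vector $v\in\mathbb R^K$, and a set $I$ of $i$ coordinates on which $|v_z|\ge\lambda_i/2$. We show that
$$\mathbb P\big(\|Bv\|_2^2\le c_0mqb\,\theta_i^{-3/2}\ \big|\ \text{columns outside }I\big)\le e^{-c_0m\theta_i}.\tag{9}$$

Consider one row of $B$, and let $J$ count its nonzero entries in $I$. The Paley–Zygmund inequality gives $J>iq/2$ with probability at least $\theta_i/8$. Since $J$ is an integer, it then satisfies $J\ge iq/(2\theta_i)$.

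Given the moduli of the entries, the contribution of $I$ to this coordinate of $Bv$ is a Rademacher sum with variance $V\ge J\lambda_i^2/4$. By Paley–Zygmund and symmetry, with probability at least $3/32$ it has modulus at least $\sqrt V/2$ and does not oppose the sign of the remaining contribution.

So the $m/4$ coordinates of $Bv$ are conditionally independent, and each has square at least $iq\lambda_i^2/(32\theta_i)$ with probability at least $\theta_i/100$. By Chernoff's bound, at least $m\theta_i/800$ of them do, except with probability $e^{-m\theta_i/3200}$. Since $i\lambda_i^2=b\theta_i^{-3/2}/256$, this proves (9).

*Step 2: sequences of vectors.* A *pattern* is a pair $(i,v)$ with $v\in\gamma_i\mathbb Z^K$ and $\|v\|_1\le9b$. Its *weight* is $\theta_i$. The integer vector $v/\gamma_i$ has $\ell_1$-norm at most $s_i=9b\theta_i^{3/2}/c_1$. So $v$ has at most $9b\theta_i/c_1$ nonzero entries, and the logarithm of the number of patterns with index $i$ is at most
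$$s_i\log\big(e+2eK/s_i\big)\le\frac{60}{c_1}\,b\theta_i\log L\le\frac{c_0m\theta_i}4 .$$
Here we used $K\le2bL^3$ and $\sqrt\theta\log(1/\theta)\le1$. Consequently
$$\sum_{(i,v)}e^{-c_0m\theta_i/2}\le b\,e^{-c_0mq/4}\le\tfrac12.\tag{10}$$

A *chain* is a finite sequence of patterns $(i_k,v_k)$ in which each $v_k$ has $i_k$ coordinates of modulus at least $\lambda_{i_k}/2$ outside the supports of $v_1,\dots,v_{k-1}$. It is *bad* for $B$ if
$$\|Bv_k\|_2^2\le c_0mqb\,\theta_{i_k}^{-3/2}\quad\text{for all }k.$$

The first $k-1$ of these conditions do not involve the $i_k$ new columns used by $v_k$. By (9), a fixed chain is therefore bad with probability at most $\exp(-c_0m\sum_k\theta_{i_k})$. By (10), the probability that some matching has a bad chain of total weight at least $L^2$ is at most
$$e^{mL}\,e^{-c_0mL^2/2}\sum_{r\ge1}2^{-r}\le\tfrac18 .$$
From now on, fix a matrix that satisfies (7) and has no such chain for any matching.

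*Step 3: a process with small variances yields a bad chain.* Suppose that some process in $\mathcal M(P,\Psi)$ has $\sigma^2(h_w-h_{w'})\le c_1q$ for all pairs of some matching. View $\Delta_b$ as a vector in $\mathbb R^K$. By (4),
$$E\|B\Delta_b\|_2^2\le c_1mqb/4 .$$
We show that every bad chain of total weight below $L^2$, including the empty one, can be extended.

Let $F$ be the union of its supports. Then $|F|\le9bL^2/c_1\le K/32$. Each $z_t$ is uniform on $\mathcal Z$. Two applications of Markov's inequality therefore give an outcome, satisfying (3), for which:

- at most $b/8$ of $z_1,\dots,z_b$ lie in $F$;
- $x=\Delta_b$ satisfies $\|Bx\|_2^2\le c_1mqb$.

Let $T=\{z_1,\dots,z_b\}\setminus F$. By (3) and (5),
$$\|x\|_1\le3b,\qquad\sum_{z\in T}x_z\ge\tfrac78b-b^2/K-2\Psi\ge b/2 .$$
Since $|T|\le b$, (8) implies that for some $i$, at least $i$ points of $T$ have $|x_z|\ge\lambda_i$.

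We discretize $x$ by random rounding, a device familiar from random matrix theory [Livshyts, 2021]. Round each $x_z$, independently and without bias, to an adjacent point $v_z$ of $\gamma_i\mathbb Z$. Then $E\|v\|_1=\|x\|_1$ and $\operatorname{Var}v_z\le\gamma_i|x_z|$. By (7), $E\|B(v-x)\|_2^2\le12mqb\gamma_i$. So some rounding satisfies both $\|v\|_1\le9b$ and $\|B(v-x)\|_2^2\le36mqb\gamma_i$. For this rounding,
$$\|Bv\|_2^2\le2c_1mqb+72mqb\gamma_i\le c_0mqb\,\theta_i^{-3/2}.$$
Also $|v_z-x_z|\le\gamma_i\le\lambda_i/2$, so $v$ has $i$ coordinates of modulus at least $\lambda_i/2$ outside $F$. Thus $(i,v)$ extends the bad chain.

Each extension adds weight at least $q$, so the total weight eventually reaches $L^2$. This contradicts our choice of matrix.

Hence, for any process in $\mathcal M(P,\Psi)$, a maximal collection of disjoint pairs with $\sigma^2(h_w-h_{w'})\le c_1q$ has fewer than $m/4$ pairs. The rows outside it have the required property. ∎

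To pass from variances to finite samples, we use Lindeberg's method with a smoothed maximum, as in Chatterjee [2005].

**Lemma A.5.** *Take a process in $\mathcal M(P,\Psi)$ and functions $h_1,\dots,h_m$ bounded by one, with $m\ge3$. Let $G$ be the centred Gaussian vector with the covariance of $(\Delta_1(h_w))_w$. Then*
$$\big|E\max_wS_n(h_w)-\sqrt n\,E\max_wG_w\big|\le C\Psi(\log m)^{3/2}n^{1/2-1/42}.$$

*Proof.* Identify a measure $\nu$ with the vector $(\nu(h_w))_w$, and put $\Lambda=\log m$. By Lemma 2, Azuma's inequality and a union bound, each of $\|\Delta_k\|_\infty$, $\|S_k\|_\infty$ and $\sqrt k\|G\|_\infty$ has $L^3$-norm at most $C\Psi\sqrt{k\Lambda}$. In particular, we may assume that $n$ exceeds an absolute constant.

Let $r=\lfloor n^{1/7}\rfloor$, $g=\lceil n^{2/3}\rceil$ and $s=\lfloor n/r\rfloor-g$. Cut $\{1,\dots,n\}$ into $r$ intervals of length $s$, each followed by a gap of length $g$, and fewer than $r$ leftover indices. We make five replacements and bound the resulting change in the expected maximum.

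1. Deleting the gaps and leftover indices costs at most $Cr\Psi\sqrt{g\Lambda}$.
2. Replace the interval sums, from last to first, by independent copies of $S_s$. This costs at most $4rs\varphi(g)\le2n\Psi/g$, because $\varphi$ is nonincreasing.
3. Replacing these by independent copies of $\Delta_s$ costs at most $2r\Psi$.
4. Each copy has the mean and covariance of $\sqrt s\,G$. The function $\Phi(x)=\beta^{-1}\log\sum_we^{\beta x_w}$ is within $\Lambda/\beta$ of the maximum. Its third derivative in direction $u$ has modulus at most $8\beta^2\|u\|_\infty^3$. By Taylor's formula, exchanging the copies one at a time for Gaussian vectors costs at most $2\Lambda/\beta+C\beta^2r\Psi^3(s\Lambda)^{3/2}$. With $1/\beta=\Psi r^{1/3}\sqrt s$, this is at most $C\Psi\Lambda^{3/2}r^{-1/6}\sqrt n$.
5. Replacing $\sqrt{rs}\,G$ by $\sqrt n\,G$ costs at most $C\Psi\sqrt{rg\Lambda}$.

Each cost is within the stated bound. ∎

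**Conclusion of the proof.** Fix a matrix satisfying Lemmas A.3 and A.4, and take any process in $\mathcal M(P,\Psi)$. Sudakov's inequality [Vershynin, 2018, Theorem 7.4.1] says that $N$ jointly Gaussian centred variables at pairwise $L^2$-distance at least $\alpha$ have expected maximum at least $c\alpha\sqrt{\log N}$. So Lemma A.4 gives $E\max_wG_w\ge c\sqrt{qL}$. By (6) and Lemma A.5,
$$E\mathcal G_n\ge\frac1{2\sqrt n}\Big(c\sqrt{qL}-C\Psi L^{3/2}n^{-1/42}\Big).$$

The definitions give $D+\log\Psi\le L\le C(D+\log\Psi)$ and $\log L\le CD\log\log16\Psi$. Since $D^{1/D}\le2$,
$$q=m^{-1/D}\ge c\,(\Psi\log\log16\Psi)^{-1/D}.$$
In particular $q\ge c/\Psi$ and $L\le CD\Psi$. Because $D\Psi\ge2$, the subtracted term is at most half of the first for $n\ge(D\Psi)^C$, with $C$ a large absolute constant. This proves Theorem 2. ∎

### A.4 Proofs for Section 5

A φ-mixing process is ergodic. By Lemma 2 and the central limit theorem for stationary ergodic martingale differences [Billingsley, 1961], the variables $S_n(f)/\sqrt n$ converge jointly, for finitely many bounded $f$, to centred Gaussian variables with variances $\sigma^2(f)$.

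*Proof of Proposition 1.* Rational half-spaces provide the countable subset in Assumption 1. Half-spaces cut $\mathcal O_D(k^D)$ subsets from $k$ points. By Haussler's packing lemma [Matoušek, 1999, Lemma 5.14], their empirical $L^1$ covering numbers are $\mathcal O_D(\delta^{-D})$. Since $d_{\mathbf Z}$ is at most three times the empirical $L^1$ distance, Assumption 2 follows.

For the lower bound we use the Fourier method of discrepancy theory [Beck and Chen, 1987]. Let $\nu$ be a signed measure of total mass zero on the cube. Plancherel's theorem in $t$ and polar coordinates give
$$\mathcal E(\nu):=\int_{S^{D-1}}\int_{-\sqrt D}^{\sqrt D}\nu\{x:\langle\omega,x\rangle\le t\}^2\,dt\,d\omega=c_D\int_{\mathbb R^D}|\hat\nu(\xi)|^2|\xi|^{-D-1}\,d\xi .$$

Let $b=\lceil8\Psi\rceil$ and $\rho=\frac12(4b)^{-1/D}$. Let $U$ be the union of the $\rho$-balls around $x_1,\dots,x_b$, so its volume is at most $1/4$. Let $u=\mathbf 1_U*\psi_\rho$, where $\psi_\rho$ is a fixed smooth probability density on the unit ball, rescaled to radius $\rho$.

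Then $0\le u\le1$, $u(x_t)=1$ for $t\le b$, and $P(u)\le1/4$. By (3), $\Delta_b(u)\ge b/2$. Also $\int|\hat u|^2|\xi|^{D+1}d\xi\le C_D\rho^{-D-1}$. The Cauchy–Schwarz inequality gives
$$\mathcal E(\Delta_b)\ge c_Db^2\rho^{D+1}\ge c_Db^{1-1/D}.$$
Taking expectations and using (4), we find a half-space $w$ with $\sigma^2(\mathbf 1_w)\ge c_D\Psi^{-1/D}$. Passing to the opposite half-space if necessary, assume $P(w)\ge1/2$. Then
$$|R_n(w)-R(w)|\ge\frac{|S_n(\mathbf 1_w)|}{2n}-\frac Cn .$$
The central limit theorem and Fatou's lemma finish the proof. ∎

*Proof of Proposition 2.* With $\bar x$ the sample mean,
$$(n-1)\hat{\mathcal G}_n=\big\|S_n(xx^\top)+I-n\bar x\bar x^\top\big\|_{\rm op}.\tag{11}$$

For part 1 we use a rank argument of the kind introduced by Welch [1974]. Let $b=\lfloor p/4\rfloor$, so that $2\Psi\le b/4$. Let $\Pi$ be the orthogonal projection onto the span of $x_1,\dots,x_b$. The function $\|\Pi x\|_2^2$ takes values in $[0,p]$, equals $p$ at these points, and has $P$-mean at most $b$. By (3),
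$$\operatorname{tr}\big(\Pi\,\Delta_b(xx^\top)\big)\ge bp-b^2-2\Psi p\ge bp/2 .$$
Hence $\|\Delta_b(xx^\top)\|_F^2\ge bp^2/4$. By (4), the Gaussian limit $G$ of $S_n(xx^\top)/\sqrt n$ has $E\|G\|_F^2\ge p^2/4$. Equivalence of Gaussian moments gives
$$E\|G\|_{\rm op}\ge E\|G\|_F/\sqrt p\ge c\sqrt p .$$
By Lemma 2, $E\,n\|\bar x\|_2^2$ is bounded in $n$. Part 1 now follows from (11) and Fatou's lemma.

For part 2, for every $l\ge p$ there are $l$ vectors of squared norm $p$ with $\sum_ix_ix_i^\top=lI$ [Benedetto and Fickus, 2003]. Apply one uniformly random orthogonal matrix to them, and give each an independent random sign. Use these blocks in Lemma 1 with $b=p$.

Complete blocks contribute nothing to $S_n(xx^\top)$. Each of the at most two incomplete blocks contributes norm at most $3p$. The random signs give $E\,n\|\bar x\|_2^2=p$. So (11) has expectation at most $7p+1\le8p$. ∎

*Proof of Proposition 3.* Once all values have been observed, $d_{\mathbf Z}(w,w')$ is a seminorm of $w-w'$ that vanishes exactly on constant vectors. The dimension is therefore $p-1$.

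Apply Lemma 1 with $b=1$. A block of length one is $(x,0)$, and a block of length two is $(x,\xi),(x,-\xi)$, where $x$ is uniform and $\xi$ is an independent random sign. A given position lies in a block of length one with probability $1/3$, so the marginal is $P$.

Complete blocks cancel in both $\sum_ty_t$ and $\sum_ty_tw_{x_t}$, so each sum has modulus at most $2$. Since $R(w)=1/2$,
$$|R_n(w)-R(w)|=\frac{\big|n\sum_ty_tw_{x_t}-\sum_ty_t\sum_tw_{x_t}\big|}{4n(n-1)}\le\frac1{n-1}.\qquad\blacksquare$$

## References

[Alexander, 1990] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

[Bansal and Jiang, 2025] N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. In *SODA*, 2025.

[Bansal *et al.*, 2018] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *STOC*, 2018. Theorem numbering as in arXiv:1708.01079.

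[Beck and Chen, 1987] J. Beck and W. W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

[Benedetto and Fickus, 2003] J. J. Benedetto and M. Fickus. Finite normalized tight frames. *Advances in Computational Mathematics*, 18, 2003.

[Billingsley, 1961] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proceedings of the AMS*, 12, 1961.

[Bresler *et al.*, 2020] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.

[Bukh and Goaoc, 2019] B. Bukh and X. Goaoc. Shatter functions with polynomial growth rates. *SIAM Journal on Discrete Mathematics*, 33, 2019.

[Chatterjee, 2005] S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.

[Dick *et al.*, 2016] J. Dick, D. Rudolf, and H. Zhu. Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. *Annals of Applied Probability*, 26, 2016.

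[Duchi *et al.*, 2012] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22, 2012.

[Dupuis *et al.*, 2023] B. Dupuis, G. Deligiannidis, and U. Şimşekli. Generalization bounds using data-dependent fractal dimensions. In *ICML*, 2023.

[Dwivedi and Mackey, 2024] R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024.

[Gordin, 1969] M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

[Harshaw *et al.*, 2024] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

[Liu *et al.*, 2025] L. Liu, H. Chen, W. Li, T. Gong, H. Deng, and Y. Wang. Trajectory-dependent generalization bounds for pairwise learning with φ-mixing samples. In *IJCAI*, 2025.

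[Livshyts, 2021] G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *Journal d'Analyse Mathématique*, 145, 2021.

[Matoušek, 1995] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13, 1995.

[Matoušek, 1999] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[Nolan and Pollard, 1987] D. Nolan and D. Pollard. U-processes: rates of convergence. *Annals of Statistics*, 15, 1987.

[Şimşekli *et al.*, 2021] U. Şimşekli, O. Sener, G. Deligiannidis, and M. A. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. *Journal of Statistical Mechanics*, 2021.

[van der Vaart and Wellner, 1996] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

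[Welch, 1974] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.

[Young, 2026] R. Young. How many independent samples does a satellite image contain? Generalization bounds for spatially dependent data. arXiv:2610.08227, 2026.
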